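\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{requirement}{Requirement}
\newtheorem*{result*}{Result}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Se}{\mathcal{S}_\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}

\title{The Minimax Regret of Safe Bayesian Optimization\\ with Mat\'ern Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In safe Bayesian optimization, a decision maker maximizes an unknown function from noisy evaluations and must never pull an arm that violates an unknown constraint. She starts from a safe seed and competes with the best arm that can be reached from it with safety margin $\eps$. We determine the optimal regret of this problem, up to logarithmic factors, for every Mat\'ern kernel of smoothness $\nu>1$ and every dimension $d$. When safety may fail with probability $1/T$, the regret is $T^{(\nu+d)/(2\nu+d)}+\min\{T,\eps^{-2-\kappa}\}$ for an explicit exponent $\kappa$. The first term is the regret without the constraint, and the second is the cost of safety. For all $d\ge2$, this cost is polynomially smaller than the $\eps^{-2-d/\nu}$ at which analyses based on the information gain stop. Both bounds rest on the fact that safety forces the decision maker to escalate her arms in small steps, as in bandits with monotone arm sequences.
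\end{abstract}

\section{Introduction}\label{sec:intro}
In the kernelized bandit problem, also known as Bayesian optimization, the decision maker pulls arms in $[0,1]^d$, and the mean reward $f$ has bounded norm in a reproducing kernel Hilbert space (RKHS). For the Mat\'ern kernel of smoothness $\nu$, the optimal regret over $T$ periods is $\tilde\Theta(T^{(\nu+d)/(2\nu+d)})$ \cite{scarlett2017,valko2013,vakili2021,li2022}. The algorithms that attain it are free to try any arm.

In some applications a single bad trial is unacceptable, and it is not known in advance which arms are bad. The standard model for them was introduced with the algorithm SafeOpt \cite{sui2015,sui2018}. There is a second unknown function $g$, and every pulled arm must satisfy $g\ge0$. Only a seed is known to be safe at the start. Two examples follow.

\textbf{Clinical therapy}. In spinal cord stimulation, an arm is a stimulus, $f$ is its benefit, and $g$ measures the comfort of the patient \cite{sui2018}. The physician starts from a well-studied stimulus and moves to similar ones. Every trial is also a treatment, so the reward lost while exploring matters.

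\textbf{Controller tuning}. When a controller is tuned on a physical robot, an arm is a vector of gains, $f$ is the performance, and $g<0$ means that the hardware may be damaged \cite{berkenkamp2016}. The seed is a conservative controller.

The benchmark in this literature is the best arm that can be reached from the seed through arms with $g\ge\eps$. The optimal regret against it has remained open. Losalka and Scarlett \cite{losalka2024} describe low cumulative regret in this model as ``largely unexplored,'' and identify the expansion of the safe region as the obstacle. Wang, Wagenmaker and Jamieson \cite{wang2022} point out that \cite{sui2015,sui2018} give neither a tight upper bound nor an information-theoretic lower bound.

We settle the question with an idea from another problem. Chen \cite{chen2021} studies bandits on $[0,1]$ whose arm sequence must increase. His hard instances coincide up to an unknown point and then fall. Since the decision maker cannot turn back, she has to pay for a statistical test in every small interval that she crosses. An algorithm that escalates in fixed steps and fixed batches is therefore optimal, and the regret rises from $T^{2/3}$ to $T^{3/4}$. In our problem the arms are not ordered, but an unsafe pull cannot be undone either. We show that this forces the same escalation along every route of small margin. The cost of safety is then proportional to the \emph{length} that has to be travelled, and the problem becomes one of finding the shortest network of routes that explores the safe region.

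\textbf{Main results}. We state the results informally. Let
\begin{equation}\label{eq:kappa}
\kappa=\begin{cases}
\frac1\nu & d=1,\\[2pt]
\frac1\nu+\frac1{\nu+1} & d=2,\\[2pt]
\frac1\nu+\frac3{2\nu+1}+\frac1{2\nu+3} & d=3,\\[2pt]
\frac d\nu\left(1-\frac1{2\nu+d-2}\right) & d\ge4.
\end{cases}
\end{equation}
\begin{result*}
There is a safe algorithm with regret $\tilde O(T^{(\nu+d)/(2\nu+d)}+\min\{T,\eps^{-2-\kappa}\})$.
\end{result*}
The algorithm does not try to certify the whole safe region. It escalates along random lines, and adds lines near the boundary of the region and near good arms. The four cases in \eqref{eq:kappa} are a feature of the problem itself.
\begin{result*}
Every algorithm that is safe with probability $1-1/T$ has regret $\Omega(T^{(\nu+d)/(2\nu+d)}+\min\{T,\eps^{-2-\kappa}\})$. For $d\ge4$, safety with probability $1/2$ already forces this regret.
\end{result*}
The margin can be removed from the benchmark when the optimal value is not too sensitive to it.
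\begin{result*}
If a margin $\eps$ lowers the optimal value by $O(\eps)$, then the optimal regret against the best reachable safe arm is $\tilde\Theta(T^{(2+\kappa)/(3+\kappa)})$.
\end{result*}
This exponent always exceeds the unconstrained one. For $d=1$ and $\nu\downarrow1$, the two exponents tend to $3/4$ and $2/3$, the pair found in \cite{chen2021}.

\textbf{Related literature}. SafeOpt and its successors \cite{sui2015,sui2018,berkenkamp2016,turchetta2019} bound the number of pulls needed to expand the safe set on a finite domain. Prajapat et al.\ \cite[Theorem~1]{prajapat2024} remove the dependence on the size of the domain. Their bound is the largest $n$ with $n/(\beta_n\gamma_n)\le C\eps^{-2}$, where $\gamma_n$ is the information gain and $\beta_n$ is a confidence parameter. For Mat\'ern kernels, $\gamma_n$ is of order $n^{d/(2\nu+d)}$ up to logarithms. The bound is thus $\tilde O(\eps^{-2-d/\nu})$ at best, even if $\beta_n$ is made logarithmic. Exploring only toward a goal \cite{turchetta2019} and sampling only at the boundary \cite{prajapat2024} have both been proposed, without an improvement in this rate. Table~\ref{tab:literature} compares the exponents.

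\begin{table}[t]
\centering
\caption{The exponent of $1/\eps$ in the cost of expanding the safe set. The information gain bound is evaluated with a logarithmic confidence parameter. Our exponents are optimal.}
\label{tab:literature}
\begin{tabular}{llcccc}
\toprule
Kernel & Bound & $d=1$ & $d=2$ & $d=3$ & $d=4$\\
\midrule
$\nu=3/2$ & Information gain \cite{prajapat2024} & 2.67 & 3.33 & 4.00 & 4.67\\
 & This paper & 2.67 & 3.07 & 3.58 & 4.13\\
$\nu=5/2$ & Information gain \cite{prajapat2024} & 2.40 & 2.80 & 3.20 & 3.60\\
 & This paper & 2.40 & 2.69 & 3.03 & 3.37\\
\bottomrule
\end{tabular}
\end{table}

Regret bounds are known under more structure. Amani et al.\ \cite{amani2020} need a seed set rich enough that $g$ can be estimated everywhere from samples inside it. Losalka and Scarlett \cite{losalka2023,losalka2024} assume that $g$ is monotone in one coordinate. Wang et al.\ \cite{wang2022} study finitely many dose-response curves. They escalate doses in steps limited by a Lipschitz constant, and prove a lower bound for linear responses. We know of no earlier lower bound for safe Mat\'ern bandits beyond the unconstrained one \cite{scarlett2017}.

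The $T^{3/4}$ rate for monotone arm sequences was found independently by Jia, Li and Ravi \cite{jia2021}. We also borrow several standard tools: local polynomial models for smooth bandits \cite{liu2021}, determinant doubling \cite{abbasi2011}, zooming \cite{kleinberg2008}, phased elimination \cite{li2022}, dyadic refinement near a boundary \cite{castro2005}, and adaptive piecewise polynomial approximation \cite{birman1967}.

\textbf{Notations.} Let $\X=[0,1]^d$. Distances and $\|\cdot\|$ refer to the maximum norm, and $\ball(x,r)$ is the closed ball in $\X$. A dyadic number is one of $1,1/2,1/4,\dots$. A dyadic cube of side $v$ is a set $v(z+[0,1]^d)\subseteq\X$ with $v$ dyadic and $z\in\Z^d$. For such a cube $Q$, let $Q^{[a]}$ be the box of points of $\X$ within distance $av$ of $Q$. The positive constants $c$ and $C$ may change between lines. They depend only on the fixed parameters $d,\nu,B,\sigma,\eps_0,\Lambda$ introduced below. The notation $\tilde O$ hides such constants and powers of $\log(T/\delta)$.

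\section{Problem Setup}\label{sec:problem}
In period $t=1,\dots,T$, a policy $\pi$ chooses $X_t\in\X$ from the past observations and its own randomness. It then observes $Y_t=f(X_t)+\xi_t$ and $Z_t=g(X_t)+\xi_t'$. An \emph{instance} consists of functions $f,g$ and noise distributions that satisfy the next three assumptions.

\begin{assumption}\label{asp:smooth}
We have $\|f\|_{H^s(\R^d)}\le B$ and $\|g\|_{H^s(\R^d)}\le B$, where $s=\nu+d/2$ and $\nu>1$.
\end{assumption}
The Sobolev space $H^s(\R^d)$ is the RKHS of the Mat\'ern-$\nu$ kernel, with an equivalent norm \cite{wendland2005}. The condition $\nu>1$ covers the common choices $3/2$ and $5/2$, and supplies the Lipschitz continuity that SafeOpt assumes. Indeed, by the Sobolev embedding, $f$ and $g$ are continuously differentiable, bounded by $L$ and $L$-Lipschitz, for a known constant $L\ge1$.

\begin{assumption}\label{asp:noise}
Given the past and $X_t$, each of $\xi_t$ and $\xi'_t$ has mean zero and is $\sigma$-subgaussian.
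\end{assumption}

\begin{assumption}\label{asp:seed}
A known seed $x_0\in\X$ satisfies $g(x_0)\ge\eps_0$, where $\eps_0\in(0,1/2]$ is a constant.
\end{assumption}

The policies that we consider have to meet the following requirement.
\begin{requirement}[Safe Arm Sequence]\label{rqm:safe}
On every instance, $\PR(g(X_t)\ge0\text{ for all }t\le T)\ge1-\delta$.
\end{requirement}

For $\eps\in[0,\eps_0]$, let $\Se$ be the connected component of $\{x\in\X:g(x)\ge\eps\}$ that contains $x_0$, and let $f^*_\eps=\max_{\Se}f$. The worst-case regret is
\[
R^\eps_\pi(T)=\sup_{\text{instances}}\Big(Tf_\eps^*-\sum_{t=1}^T\E[f(X_t)]\Big).
\]
The reachable set in \cite{sui2015,sui2018} is obtained from the seed by repeatedly adding the points $x$ with $g(y)-\eps-L\|x-y\|\ge0$ for some $y$ already reached. It contains $\mathcal S_{2\eps}$ and is contained in $\Se$, so our rates hold for that benchmark too.

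The exponent \eqref{eq:kappa} comes from a maximization over scales. For $d\ge2$, let
\begin{equation}\label{eq:Phi}
A(v)=\min\Big\{\frac1v,\Big(\frac v\eps\Big)^{\frac1{s-1}}\Big\},\qquad
\Phi(v)=A(v)\,(v\eps^2)^{-\frac{d-2}{2\nu+1}}\,\eps^{-\frac1\nu}.
\end{equation}
The function $\Phi$ decreases on $[\eps^{1/s},1]$. On $[\eps^{1/\nu},\eps^{1/s}]$ it is a power of $v$ with exponent $\frac1{s-1}-\frac{d-2}{2\nu+1}$, which is positive for $d\le3$ and negative for $d\ge4$. Substituting $v=\eps^{1/s}$ in the first case and $v=\eps^{1/\nu}$ in the second gives
\begin{equation}\label{eq:max}
\max_{\eps^{1/\nu}\le v\le1}\Phi(v)=\eps^{-\kappa}.
\end{equation}
On this range $1\le A(v)\le\eps^{-1/s}$, so $(d-1)/\nu\le\kappa\le(d-1)/\nu+1/s<d/\nu$. The first of these inequalities also holds for $d=1$.

\section{The Algorithm and the Regret Analysis}\label{sec:alg}
The algorithm has two phases. The first builds a set of safe arms that contains a nearly optimal one. Its basic move is the escalation of \cite{chen2021}: advance along a line, pull a batch when the earlier data no longer suffice, and stop when the estimate falls. The second phase eliminates arms from this set.

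We may assume $\delta\le1/T$. We may also assume $\eps\ge T^{-1/2}$, since otherwise pulling $x_0$ in every period attains the bound below.

\textbf{Reading an arm}. The following routine estimates $f$ and $g$ to accuracy $\eta/100$, for a given $\eta\le1/2$. Its parameters, with the constants fixed in this order, are
\[
\mu=c\eta,\quad K=\lceil C\log(1/\eta)\rceil,\quad m=\lceil CK\eta^{-2}\log(T/\delta)\rceil,
\]
and the largest dyadic number $h_\eta\le(c\eta/\sqrt K)^{1/\nu}$. Each arm is assigned to one dyadic cube of side $h_\eta$ that contains it, called its \emph{cell}. Let $\phi(x)\in[0,1]^D$ list the monomials of degree at most $k=\lceil s\rceil$, in coordinates that map the cell of $x$ to $[0,1]^d$.

To \emph{read} $x$, let $x_1,\dots,x_n$ be the arms of its cell that the routine has pulled, and let $V=\mu^2I+\sum_i\phi(x_i)\phi(x_i)^\top$. If $\phi(x)^\top V^{-1}\phi(x)>1$, pull $x$ for a batch of $m$ periods, and let $\hat f(x),\hat g(x)$ be the batch means. Otherwise pull nothing, and let $\hat f(x),\hat g(x)$ be the combinations of the earlier batch means with weights $a_i=\phi(x_i)^\top V^{-1}\phi(x)$.

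\textbf{The grid}. In the first phase $\eta=\eps$, and we write $h=h_\eps$. Up to a logarithmic factor $h$ equals $\eps^{1/\nu}$, and $h\ge c\eps$ because $\nu>1$. All arms lie on the grid $\zeta\Z^d\cap\X$, where $\zeta$ is the largest dyadic number below $c\min\{h,\eps,1/T\}$. In particular, $L\zeta\le\eps/100$. Grid points at distance $\zeta$ are \emph{adjacent}. Rounding the coordinates of $x$ gives a grid point $\bar x$, which lies in every box that contains $x$ and has its corners on the grid. Each point is read at most once in this phase. A read point is \emph{high} if $\hat g\ge3\eps/4$ and \emph{low} if $\hat g\le\eps/4$.

\textbf{Surveying a cube}. For a dyadic $v\ge h$, let $r(v)$ be the largest dyadic number with $r(v)^{2\nu+1}\le vh^{2\nu}$. Then $h\le r(v)\le v$. Every dyadic cube $Q$ of side $v\ge2h$ receives in advance a set of grid points, its \emph{track}. If $v=2h$, the track is the whole grid in $Q^{[1]}$. If $v\ge4h$, we draw
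\[
n(v)=\big\lceil C(v/r(v))^{d-2}\log T\big\rceil
\]
grid lines of the box $Q^{[1]}$ in each coordinate direction, independently and uniformly, and the track is their union.

A \emph{survey} of $Q$ starts from a high point in $Q^{[4]}$. It walks through adjacent grid points of $Q^{[4]}$ so as to visit the whole track, and reads each new point. It stops at once if it arrives at a low point. It uses at most $d$ axis-parallel segments to reach each line.

\textbf{Splitting a cube}. A dyadic cube $Q$ of side at least $2h$ is marked \emph{mixed} as soon as $Q^{[4]}$ contains both a high and a low point. It may also be marked \emph{promising} by Algorithm~\ref{alg:main}. Marks are permanent, and a marked cube is \emph{split}. A cube is \emph{active} if it is $\X$ or its parent is split. An active cube that is not split is a \emph{leaf}.

\begin{algorithm}[t]
\caption{Safe escalation along random lines (stopped after $T$ pulls)}
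\label{alg:main}
\begin{algorithmic}
\State Read $\bar x_0$
\For{$v=1,1/2,\dots,h$}\Comment{First phase, stage $v$}
\Repeat
\State (R1) Survey an active, unsurveyed cube $Q$ of side $\ge2h$ with a high point in $Q^{[4]}$
\State (R2) Read a new grid point that is in an active cube of side $h$ and adjacent to a high point
\Until{neither rule applies}
\For{every dyadic cube $Q$ of side $w\ge\max\{v,2h\}$}
\If{some read $y\in Q^{[4]}$ has $\hat f(y)\ge\max_{z\text{ read}}\hat f(z)-2Lw-\eps$}
\State Mark $Q$ promising
\EndIf
\EndFor
\EndFor
\State $\mathcal A\gets$ the set of read points
\For{$\eta=1/2,1/4,\dots$}\Comment{Second phase}
\State Restart the routine with accuracy $\eta$ and read all of $\mathcal A$
\State $\mathcal A\gets\{x\in\mathcal A:\hat f(x)\ge\max_{\mathcal A}\hat f-\eta\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $T\ge2$ and $\eps\in(0,\eps_0]$. Under Assumptions~\ref{asp:smooth} to~\ref{asp:seed}, Algorithm~\ref{alg:main} satisfies Requirement~\ref{rqm:safe}, and
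\[
R_\pi^\eps(T)=\tilde O\Big(T^{\frac{\nu+d}{2\nu+d}}+\min\{T,\eps^{-2-\kappa}\}\Big).
\]
\end{theorem}

The proof bounds the sum of the positive parts $(f^*_\eps-f(X_t))_+$. It therefore also improves the sample complexity of the original SafeOpt task. For any fixed accuracy, an arm drawn uniformly from a run of $\tilde O(\eps^{-2-\kappa})$ pulls is within that accuracy of $f_\eps^*$ in expectation.

The proof has three major steps. First, suppose that $\Se$ passes through a cube of side $v$. The norm of $g$ does not allow the passage to stay hidden at a resolution finer than $r(v)$ along its whole length. One of the random lines therefore meets a high or a low point. Second, this lets the surveys follow $\Se$ from leaf to leaf. Third, only $\tilde O(v^{1-d}A(v))$ cubes of side $v$ can be mixed, so $A(v)$ plays the role of the area of the boundary at scale $v$. A survey travels a length of about $v^{d-1}r(v)^{2-d}$ and pays $\tilde O(\eps^{-2}/h)$ pulls per unit length. The product of these three quantities is $\tilde O(\eps^{-2}\Phi(v))$, and \eqref{eq:max} gives the rate.

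\section{Lower Bound for the Regret}\label{sec:lower}
We now show that neither term in Theorem~\ref{thm:upper} can be improved.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $x_0=0$, let $\eps_0$ be small enough in terms of $d,\nu,B$, and let $T\ge C$. Suppose that $\delta\le1/T$, or that $d\ge4$ and $\delta\le1/2$. Then for all $\eps\in(0,\eps_0]$ and every policy satisfying Requirement~\ref{rqm:safe},
\[
R_\pi^\eps(T)\ge c\Big(T^{\frac{\nu+d}{2\nu+d}}+\min\{T,\eps^{-2-\kappa}\}\Big).
\]
\end{theorem}

In particular, the regret becomes linear as $\eps\to0$. To compete with $f_0^*$, we have to restrict the instances on which the regret is measured. Safety is still required on all of them.

\begin{corollary}\label{cor:stable}
Fix $\Lambda\ge1$, and consider the instances with $f_0^*-f_\eps^*\le\Lambda\eps$ for all $\eps\le\eps_0$. Under the conditions of Theorem~\ref{thm:lower}, the minimax regret against $f^*_0$ over these instances is $\tilde\Theta(T^{(2+\kappa)/(3+\kappa)})$.
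\end{corollary}

Multiplying $f,g,B,\sigma,\eps,\eps_0$ by a common constant only rescales the regret. For the lower bounds we therefore take $B$ to be a large constant depending on $d$ and $\nu$. The condition on $\eps_0$ is that it is at most $1/2$ after this rescaling. We let the noise be independent $\mathcal N(0,\sigma^2)$, and we now put $h=\eps^{1/\nu}$ exactly. The key step is the following counterpart of the argument in \cite{chen2021}.

\begin{proposition}[Safety forces escalation]\label{prop:escalation}
Let $\eps\le c$ and $\delta\le\eps^{2+\kappa}$. Run a policy satisfying Requirement~\ref{rqm:safe} on an instance with $\|g\|_{H^s}\le B/2$ and $g(x_0)\ge1$. With probability at least $3/4$, the following holds for all $t\le T$ and $r\ge h$. If $g\le5\eps$ on $\ball(X_t,r)$, then at least $r/(3h\eps^2)$ pulls before period $t$ lie in $\ball(X_t,2r)$.
\end{proposition}

As in \cite{chen2021}, we compare $g$ with functions that fall at one unknown place, and we change the measure at a stopping time. The proposition gives the lower bound for $d=1$ directly.

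For $d\ge2$ we use the instances in Figure~\ref{fig:lb}. The safe set is a comb, whose teeth have total boundary area of order $A(v)$. One tooth has a narrow opening of radius about $r(v)$, which leads to the high rewards. The opening widens only inside the region that is unsafe for the plain comb, where a safe policy cannot look. The policy has to inspect a constant fraction of the possible openings, and Proposition~\ref{prop:escalation} charges it for the approach to each one.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=3.6]
\foreach \sh in {0,1.25}{
\begin{scope}[shift={(\sh,0)}]
\fill[gray!35] (0,0) rectangle (1,0.28);
\foreach \x in {0.1,0.3,0.5,0.7,0.9}{\fill[gray!35] (\x,0) rectangle ++(0.1,0.75);}
\draw (0,0) rectangle (1,1);
\draw[dashed] (0,0.8)--(1,0.8);
\fill (0,0) circle (0.015);
\end{scope}}
\fill[red] (1.65,0.495) rectangle (1.70,0.505);
\fill[red] (1.68,0.38) rectangle (1.72,1);
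\end{tikzpicture}
\caption{A sketch of the safe sets of the plain comb $g_0$ (left) and of a comb $g_q$ with one opening (right). The seed is the lower left corner. The best rewards lie above the dashed line.}
\label{fig:lb}
\end{figure}

\section{Conclusion}\label{sec:conclusion}
We have determined the minimax regret of safe Bayesian optimization with Mat\'ern kernels of smoothness $\nu>1$, up to logarithmic factors. Safety acts like a monotonicity requirement along every route of small margin. Its cost $\eps^{-2-\kappa}$ is set by the length of the routes needed to search the boundary of the safe region. The information gain counts volume, and overstates this cost whenever $d\ge2$.

Several questions remain. First, for $d\le3$ our lower bound uses $\delta\le1/T$, and a constant failure probability may allow a smaller exponent. Second, we do not treat $\nu\le1$, where the functions need not be Lipschitz. Third, the constants grow exponentially with $d$, and we have not tested the algorithm numerically. It would be useful to have a practical Gaussian process method with the same rate.

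\appendix
\section{Proofs}
\subsection{The upper bound}
All polynomials below have degree at most $k=\lceil s\rceil$. Let $e(u,Q)$ be the least uniform error with which such a polynomial approximates $u$ on a cube $Q$. We use two standard facts.

\begin{lemma}\label{lem:poly}
(a) For $\alpha\in\{s-1,s\}$, $u\in H^\alpha(\R^d)$ and a dyadic number $a$, the dyadic cubes $Q$ of side $a$ satisfy
\[
\sum_Q e(u,Q)^2\le Ca^{2\alpha-d}\|u\|_{H^\alpha}^2 .
\]
(b) For a polynomial $p$ and a cube $Q$ of side $a$, we have $|p|\ge0.9\max_Q|p|$ on some subcube of side $ca$.
\end{lemma}
\begin{proof}
Since $\alpha>d/2$, the Bramble--Hilbert inequality gives $e(u,Q)\le Ca^{\alpha-d/2}|u|_{\alpha,Q}$, where $|u|_{\alpha,Q}$ is the Sobolev--Slobodeckij seminorm of order $\alpha$ on $Q$ \cite{birman1967,dupont1980}. Its square is an integral of a nonnegative function over $Q$ or over $Q\times Q$. Summing over $Q$ gives (a). For (b), the equivalence of norms on polynomials gives $\max_Q\|\nabla p\|\le Ca^{-1}\max_Q|p|$. Take a small subcube that contains a maximizer of $|p|$.
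\end{proof}

Let $E_1$ be the event that, in every completed batch, both sample means have error at most $\sigma\sqrt{2\log(4T/\delta)/m}$, where $m$ is the size of that batch. There are at most $T$ batches, and each starts at a stopping time. Assumption~\ref{asp:noise} and a union bound give $\PR(E_1)\ge1-\delta$.

\begin{lemma}\label{lem:read}
The routine with accuracy $\eta$ pulls at most $K$ batches in each cell. On $E_1$, all its estimates have error at most $\eta/100$.
\end{lemma}
\begin{proof}
Each batch at least doubles $\det V$. After $n$ batches in a cell, the bound on the trace gives $2^n\mu^{2D}\le\det V\le(\mu^2+n)^D$. Hence $n\le K$.

On $E_1$, the choice of $m$ makes the error of each batch mean at most $b=\eta/(400\sqrt K)$. Consider a read of $x$ that pulls nothing, and let $u\in\{f,g\}$. By Lemma~\ref{lem:poly}(a) and the choice of $h_\eta$, there is $\theta$ with $|u-\theta^\top\phi|\le Ch_\eta^\nu\le b$ on the cell. This polynomial is bounded by $L+1$ there, so $\|\theta\|_2\le C$. The definitions of $V$ and $a_i$ give
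\[
\phi(x)=\sum_ia_i\phi(x_i)+\mu^2V^{-1}\phi(x),\qquad
\sum_ia_i^2+\mu^2\|V^{-1}\phi(x)\|_2^2=\phi(x)^\top V^{-1}\phi(x)\le1 .
\]
Therefore $|\hat u(x)-u(x)|\le b+2b\sum_i|a_i|+\mu\|\theta\|_2\le3b\sqrt K+C\mu\le\eta/100$.
\end{proof}

Let $E_2$ be the following event. For every dyadic cube $Q$ of side at least $4h$ that meets $\Se$ and has $x_0\notin Q^{[1]}$, the track of $Q$ contains a point where $g\notin(0.1\eps,0.9\eps)$. For a fixed $g$, this event depends only on the random lines.

\begin{lemma}\label{lem:hit}
We have $\PR(E_2)\ge1-1/T$.
\end{lemma}
\begin{proof}
Fix such a cube $Q$ of side $v$, and a point $z\in Q\cap\Se$. If $d=1$, the track contains $\bar z$, and $g(\bar z)\ge0.99\eps$. Let $d\ge2$ and $r=r(v)$.

The set $\Se$ is connected and $\|x_0-z\|>v$. Hence $\|x-z\|$ takes every value in $[0,v]$ on $\Se\cap Q^{[1]}$. The projection of this set on some axis $i$ therefore has length at least $v/d$. We can thus choose at least $v/(dr)$ dyadic cubes of side $r$ in $Q^{[1]}$ that meet $\Se$ and have distinct projections on axis $i$. By Lemma~\ref{lem:poly}(a), the number of dyadic cubes $P$ of side $r$ with $e(g,P)>\eps/100$ is at most
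\[
\frac{Cr^{2\nu}}{\eps^2}\le\frac vr\cdot\frac{Ch^{2\nu}}{\eps^2}\le\frac v{2dr}.
\]
Discard them. On each of the remaining cubes, $g$ is within $\eps/100$ of a polynomial $p$, and $\max|p-\eps/2|\ge0.49\eps$ because the cube meets $\Se$. By Lemma~\ref{lem:poly}(b), $|g-\eps/2|\ge0.43\eps$ on an open subcube of side $cr$.

Fix a direction $j\ne i$. A line in direction $j$ has a constant $i$-th coordinate, so it meets at most one of these subcubes. Since $\zeta\le ch\le cr$, each subcube contains grid points of at least $(cr/\zeta)^{d-1}$ such lines. The box has at most $(4v/\zeta)^{d-1}$ grid lines in direction $j$. A random line thus succeeds with probability at least $c(v/r)(r/v)^{d-1}=c(r/v)^{d-2}$. All $n(v)$ lines fail with probability at most $T^{-C}$, where $C$ is as large as we wish. There are at most $2h^{-d}\le(CT)^d$ cubes, so a union bound completes the proof.
\end{proof}

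We record a property of the marks. If dyadic cubes $Q$ and $Q'$ meet and $Q'$ is larger, then $Q^{[4]}\subseteq Q'^{[4]}$. Under either marking rule, $Q'$ is therefore split whenever $Q$ is. In particular, the ancestors of a split cube are split, and the leaves tile $\X$. Moreover,
\begin{equation}\label{eq:balanced}
\text{the sides of two leaves that meet differ by a factor of at most }2.
\end{equation}
Otherwise the split parent of the smaller leaf would force the larger leaf to be split.

\begin{lemma}\label{lem:cover}
On $E_1\cap E_2$, the following holds whenever neither (R1) nor (R2) applies. If $x\in\Se$ lies in a leaf of side $v$, then some read point is within $2v$ of $x$. If $v=h$, then $\bar x$ is read.
\end{lemma}
\begin{proof}
Cover $\X$ by finitely many closed \emph{pieces}: the leaves of side at least $2h$, and the dyadic cubes of side $\zeta$ inside the leaves of side $h$. Call a piece \emph{done} if it is a surveyed leaf, or a cube of side $\zeta$ whose corners are all read. A surveyed leaf $P$ has a high point in $P^{[4]}$. As it is not split, it has no low point there. So its whole track has been read, and no point of the track is low.

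Let $P$ be a done piece and $x\in P\cap\Se$. We show that every piece $P'$ containing $x$ is done.

Suppose first that $P$ is a leaf of side $v\ge4h$. Then $P^{[1]}$ contains a high point $y$. If $x_0\in P^{[1]}$, we take $y=\bar x_0$. Otherwise we take the point given by $E_2$, which is not low and hence is high by Lemma~\ref{lem:read}. We have $\|y-x\|\le2v$. By \eqref{eq:balanced}, $P'$ is a leaf of side at least $v/2$, so $y\in P'^{[4]}$. Since (R1) does not apply, $P'$ has been surveyed.

Suppose next that $P$ has side $2h$ or $\zeta$. Then $\bar x$ is read, and it is high because $g(\bar x)\ge0.99\eps$. Also $\bar x\in P'$. Since neither rule applies, $P'$ is done. The same reasoning shows that every piece containing $x_0$ is done.

The points of $\Se$ that lie in a done piece and those that lie in a piece that is not done thus form two disjoint closed sets covering $\Se$. The first is nonempty and $\Se$ is connected, so the second is empty. The two cases above now give the claim.
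\end{proof}

\begin{lemma}\label{lem:count}
On $E_1$, at most $C\log(1/\eps)\,v^{1-d}A(v)$ cubes of side $v$ are ever marked mixed.
\end{lemma}
\begin{proof}
If $v>\eps^{1/s}$, then $v^{1-d}A(v)=v^{-d}$ is the number of all cubes of side $v$. Otherwise put
\[
\ell=(\eps/v)^{1/(s-1)}=1/A(v),\qquad\lambda=\eps/(25dv).
\]
We have $v\le\ell\le C$, where the second inequality uses $v\ge h\ge c\eps$.

If $Q$ is mixed, then $Q^{[4]}$ contains a segment along which $g$ goes from $0.3\eps$ to $0.7\eps$ while staying between these values. The segment has length at most $9v$. By the mean value theorem, it contains a point with $|g|\le\eps$ and $\|\nabla g\|\ge\lambda$. Call a dyadic cube of side $v$ \emph{steep} if it contains such a point. Up to a factor $9^d$, it suffices to count the steep cubes.

Call a dyadic cube $P$ of any side \emph{rough} if $e(\partial_ig,P)>\lambda/8$ for some $i$. By Lemma~\ref{lem:poly}(a) with $\alpha=s-1$, at most $\min\{a^{-d},Ca^{2\nu-2}\lambda^{-2}\}$ cubes of side $a$ are rough. We have $\lambda^2=c\ell^{2\nu-2+d}$ and $\nu>1$. Summing the first bound over $a>\ell$ and the second over $a\le\ell$ shows that there are at most $C\ell^{-d}$ rough cubes in all. This has two consequences. At most $C\ell^{-d}\le Cv^{1-d}/\ell$ steep cubes are rough. Also, the maximal cubes that are not rough form a tiling $\mathcal P$ of $\X$ with $|\mathcal P|\le C\ell^{-d}$. By H\"older's inequality, their sides $a_P$ satisfy
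\begin{equation}\label{eq:area}
\sum_{P\in\mathcal P}a_P^{d-1}\le\Big(\sum_{P\in\mathcal P}a_P^d\Big)^{\frac{d-1}d}|\mathcal P|^{\frac1d}\le C/\ell .
\end{equation}

Let $Q$ be steep and not rough. Choose $M\in\{\lambda,2\lambda,4\lambda,\dots\}$ with $M\le\max_Q\|\nabla g\|<2M$, and let $i$ be a coordinate that attains the maximum. Since $M\le L$ and $\lambda\ge c\eps$, there are $O(\log(1/\eps))$ possible pairs $(i,M)$. On $Q$ we have $|g|\le\eps+2dMv\le27dMv$. Apply Lemma~\ref{lem:poly}(b) to a polynomial within $M/8$ of $\partial_ig$ on $Q$. As $0.9\cdot\frac78-\frac18\ge\frac12$, it shows that $Q$ contains a volume $cv^d$ of the set
\[
G_{i,M}=\{x\in\X:|g(x)|\le27dMv,\ |\partial_ig(x)|\ge M/2\}.
\]

It remains to bound the volume of $G_{i,M}$. Let $P\in\mathcal P$, and let $p$ be a polynomial within $M/8$ of $\partial_ig$ on $P$. Then $G_{i,M}\cap P\subseteq\{|p|\ge3M/8\}$. A line in direction $i$ meets the latter set, inside $P$, in at most $2k+1$ intervals. On each of them, $\partial_ig$ has constant sign and absolute value at least $M/4$. The part of the interval where $|g|\le27dMv$ thus has length at most $Cv$. Hence $G_{i,M}\cap P$ has volume at most $Cva_P^{d-1}$, and by \eqref{eq:area}, $G_{i,M}$ has volume at most $Cv/\ell$. Each pair $(i,M)$ therefore accounts for at most $Cv^{1-d}/\ell$ steep cubes.
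\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
An arm is pulled only while it is being read. Every read point is $\bar x_0$ or is adjacent to a point that was read in the first phase and is not low. On $E_1$, it satisfies $g\ge\eps/4-\eps/100-L\zeta>0$. This proves Requirement~\ref{rqm:safe}. The complement of $E_1\cap E_2$ contributes at most $2LT(\delta+1/T)\le4L$ to the regret, so we work on $E_1\cap E_2$.

\emph{The best read point.} We claim that when the repeat loop of stage $v$ ends,
\begin{equation}\label{eq:best}
\max_{y\text{ read}}f(y)\ge f_\eps^*-2Lv,
\end{equation}
and that for $v=h$ the right side can be replaced by $f_\eps^*-L\zeta$. This is trivial once some read point has $f\ge f_\eps^*$, so suppose that none has. Let $x^*$ maximize $f$ on $\Se$. By Lemma~\ref{lem:cover}, it suffices to show that in stage $v$ all leaves containing $x^*$ have side at most $v$. This holds for $v=1$. If it holds for some $v\ge2h$, then a read point $y$ lies within $2v$ of $x^*$ when the loop ends, and
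\[
\hat f(y)\ge f^*_\eps-2Lv-\eps/100\ge\max_{z\text{ read}}\hat f(z)-2Lv-\eps .
\]
Every cube of side $v$ containing $x^*$ is then marked promising, which completes the induction.

\emph{The first phase.} By Lemma~\ref{lem:read}, each cell receives at most $Km=\tilde O(\eps^{-2})$ pulls. For $d=1$ there are $1/h$ cells, so the regret of this phase is $\tilde O(\eps^{-2-1/\nu})$.

Let $d\ge2$. Charge each read to the active cube for which (R1) or (R2) was applied, and charge the read of $\bar x_0$ to $\X$. A survey of a cube of side $v\ge4h$ consists of $O(n(v))$ segments of length at most $9v$. It therefore visits $O(n(v)v/h)$ cells. The reads charged to a cube of side $h$ or $2h$ lie in $O(1)$ cells. In all cases, a cube of side $v$ is charged $\tilde O(\eps^{-2}W(v))$ pulls, where
\[
W(v)=v^{d-1}r(v)^{2-d}/h\le(v/h)^{d-1}.
\]
There are three kinds of active cubes.
\begin{enumerate}
\item The cube $\X$ contributes regret $\tilde O(\eps^{-2}h^{1-d})$.
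\item By Lemma~\ref{lem:count}, the cubes of side $v$ with a mixed parent contribute $\tilde O(\eps^{-2}v^{1-d}A(v)W(v))=\tilde O(\eps^{-2}\Phi(v))$. This is $\tilde O(\eps^{-2-\kappa})$ by \eqref{eq:max}. The sides $v\in[h,\eps^{1/\nu}]$ are covered too, because they are within a logarithmic factor of $\eps^{1/\nu}$.
\item Let $Q$ have side $v$ and a promising parent $Q'$ of side $w=2v$. The mark was made in a stage $v'\le w$. By \eqref{eq:best} and the marking rule, $Q'^{[4]}$ contains a point with $f\ge f_\eps^*-4Lw-2\eps$. All pulls charged to $Q$ lie in $Q'^{[4]}$, so each has regret at most $13Lw+2\eps\le Cv$. There are at most $v^{-d}$ such cubes, and they contribute $\tilde O(\eps^{-2}v^{1-d}W(v))=\tilde O(\eps^{-2}h^{1-d})$.
\end{enumerate}
There are $O(\log T)$ sides $v$, and $\kappa\ge(d-1)/\nu$. The first phase thus has regret $\tilde O(\eps^{-2-\kappa})$.

\emph{The second phase.} The best arm of $\mathcal A$ has value at least $f^*_\eps-L\zeta\ge f_\eps^*-L/T$. By Lemma~\ref{lem:read} it is never removed, and the arms that survive round $\eta$ are within $2\eta$ of it. A pull in round $\eta$ therefore has regret at most $C\eta+L/T$. Each round begins with a batch of at least $\eta^{-2}$ pulls, so there are $O(\log T)$ rounds. Round $\eta$ has at most $h_\eta^{-d}Km=\tilde O(\eta^{-2-d/\nu})$ pulls. Finally,
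\[
\eta\min\{T,\eta^{-2-d/\nu}\}\le T^{\frac{\nu+d}{2\nu+d}}\quad\text{for all }\eta>0 .
\]
Adding the two phases, and noting that the regret never exceeds $2LT$, proves the theorem.
\end{proof}

\subsection{The lower bound}
We use the normalization of Section~\ref{sec:lower}, with $h=\eps^{1/\nu}$. Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

Suppose that a smooth function $u$ has support of volume at most $\omega$, and that $|\partial^\beta u|\le Ca\rho^{-|\beta|}$ for all $|\beta|\le k$, where $\rho\le1$. Then the interpolation inequality gives
\begin{equation}\label{eq:norm}
\|u\|_{H^s}\le\|u\|_{L^2}^{1-s/k}\|u\|_{H^k}^{s/k}\le Ca\rho^{-s}\sqrt\omega .
\end{equation}
The constants in all norm bounds below depend only on $d$ and $\nu$.

\begin{proof}[Proof of Proposition~\ref{prop:escalation}]
Let $m=\lceil\eps^{-2}\rceil$, and cover $\X$ by at most $Ch^{-d}$ balls $\ball(w,h/4)$. For each center $w$, let
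\[
g^w(x)=g(x)-6\eps\prod_{i=1}^d\psi\big(4(x_i-w_i)/h\big).
\]
By \eqref{eq:norm}, $\|g^w-g\|_{H^s}\le C\eps h^{-\nu}=C\le B/2$. Also $g^w(x_0)\ge1/2$, so $(f,g^w)$ is an instance. Write $\PR^w$ and $\E^w$ for its law and expectation.

Let $F^w$ be the event that some pull $X_t\in\ball(w,h/4)$ has $g(X_t)\le5\eps$ and is preceded by fewer than $m$ pulls in $\ball(w,h/2)$. Such a pull is unsafe under $g^w$, so $\PR^w(F^w)\le\delta$. Let $\tau$ be the period of the $m$-th pull in $\ball(w,h/2)$, or $T$ if there is none. This is a stopping time, and the history up to $\tau$ determines $F^w$.

Put $D_t=g(X_t)-g^w(X_t)$. It vanishes unless $X_t\in\ball(w,h/2)$, so $\sum_{t\le\tau}D_t^2\le36\eps^2m\le72$. On the history up to $\tau$, the likelihood ratio is
\[
\frac{d\PR}{d\PR^w}=\exp\sum_{t\le\tau}\Big(\frac{D_t(Z_t-g^w(X_t))}{\sigma^2}-\frac{D_t^2}{2\sigma^2}\Big).
\]
For $p>1$, its $p$-th power is the same expression with $pD_t$ in place of $D_t$, which has mean one under $\PR^w$, times $\exp(p(p-1)\sum_{t\le\tau}D_t^2/(2\sigma^2))$. H\"older's inequality therefore gives
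\[
\PR(F^w)=\E^w\Big[\frac{d\PR}{d\PR^w}\mathbf 1_{F^w}\Big]\le e^{36(p-1)/\sigma^2}\delta^{1-1/p}.
\]
Since $2+\kappa>d/\nu$, we can fix $p$ with $(2+\kappa)(1-1/p)>d/\nu$. Then $\sum_w\PR(F^w)\le1/4$ for small $\eps$.

Suppose that no $F^w$ occurs. Then every pull with $g\le5\eps$ is preceded by at least $m$ pulls within distance $3h/4$ of it. Let $g\le5\eps$ on $\ball(X_t,r)$. Starting from $X_t$, step repeatedly to an earlier pull within distance $3h/4$. This is possible as long as we are in $\ball(X_t,r)$. The periods decrease, so the chain eventually leaves the ball. For each $j=0,\dots,\lfloor r/(3h)\rfloor$, it therefore contains a point whose distance from $X_t$ is in $(3jh-h,3jh]$. The balls of radius $3h/4$ around these points are disjoint and lie in $\ball(X_t,2r)$. There are at least $r/(3h)$ of them, and each contains $m$ pulls made before period $t$.
\end{proof}

\begin{lemma}\label{lem:instance}
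Let $x_0=0$, $\eps\le c$ and $\Delta\in(0,1]$. Suppose that $\delta\le\eps^{2+\kappa}$, or that $d\ge4$ and $\delta\le1/2$. For every policy satisfying Requirement~\ref{rqm:safe}, there is an instance with $f(x_0)=1$ and $f_\eps^*=\max_\X f=1+\Delta$ on which the regret is at least $c\min\{\eps^{-2-\kappa},\Delta T\}$.
\end{lemma}
\begin{proof}
Let $\chi_a:\R\to[0,1]$ be a smooth step that equals $0$ up to $a$ and $1$ from $a+0.1$ on. The functions below are multiplied by a fixed smooth, compactly supported cutoff that equals $1$ on $\X$. Write $y=x_2$ if $d\ge2$ and $y=x_1$ if $d=1$. In all instances,
\[
f(x)=1-\chi_{0.2}(y)+(1+\Delta)\chi_{0.8}(y).
\]
Let $\M=\{0.3\le y\le0.8\}$. Relative to $1+\Delta$, every pull has nonnegative regret. A pull with $y\le0.8$ has regret at least $\Delta$, and a pull in $\M$ has regret at least $1$.

\emph{Dimension one.} Let $g=1-\chi_{0.2}+\eps$, so that $\Se=[0,1]$. If no pull exceeds $0.8$, the regret is at least $\Delta T$. Otherwise apply Proposition~\ref{prop:escalation} with $r=0.2$ to the first such pull. On the event of the proposition, at least $c/(h\eps^2)=c\eps^{-2-\kappa}$ earlier pulls lie in $[0.4,0.8]\subseteq\M$. This proves the lemma for $d=1$.

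\emph{The instances for $d\ge2$.} Let $v=\eps^{1/s}$ if $d\le3$, and $v=h$ if $d\ge4$. Put
\[
r=(v\eps^2)^{\frac1{2\nu+1}},\qquad\ell=(\eps/v)^{\frac1{s-1}},\qquad\lambda=\eps/v=\ell^{s-1}.
\]
Then $h\le r\le v\le\ell$ and $\ell^s\ge\eps$. Since $\nu>1$, we have $\ell\to0$ as $\eps\to0$. The plain comb is
\[
g_0(x)=1-\chi_{0.2}(y)-\ell^s\big(\sin(x_1/\ell)+2\chi_{0.7}(y)\big).
\]
It satisfies $g_0(0)=1$, and it is negative for $y\ge0.8$.

The possible openings are the points $q$ with $q_1\in4\pi\ell\Z\cap[1/4,3/4]$ and $q_i\in10r\Z\cap[0.45,0.55]$ for $i\ge2$. Their number is $J\ge c\ell^{-1}r^{1-d}$. By \eqref{eq:Phi} and the choice of $v$,
\begin{equation}\label{eq:J}
Jr/h\ge c\,\Phi(v)=c\,\eps^{-\kappa}.
\end{equation}
Given $q$, write $u=x_1-q_1$ and $\Psi_a(x)=\prod_{i\ge2}\psi((x_i-q_i)/a)$. Define
\begin{equation}\label{eq:gq}
g_q=g_0+3\eps\,\psi\Big(\frac u{2v}\Big)\Psi_r+\sum_{\substack{a=v,2v,4v,\dots\\a\le\ell}}3\lambda a\,\psi\Big(\frac{2u}a-3\Big)\Psi_a+4\ell^s\psi\Big(\frac{2u}\ell-2\Big)\chi_{0.3}(y).
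\end{equation}
We check three properties of these functions.

\emph{(i) The norms are bounded.} By \eqref{eq:norm} with $\rho=\ell$, the function $g_0$ and the last term of \eqref{eq:gq} have norm at most $C$. The second term has norm at most
\[
C\eps r^{-s}(vr^{d-1})^{1/2}=C(\eps^2vr^{-2\nu-1})^{1/2}=C.
\]
The sum has norm at most $C\lambda\sum_aa^{1-\nu}\le C\eps v^{-\nu}\le C$, because $\nu>1$ and $v\ge h$. So $f$, $g_0$ and $g_q$ have norm at most $B/2$.

\emph{(ii) Under $g_q$, we have $f^*_\eps=1+\Delta$.} We give a path from the seed to $\{y=1\}$ along which $g_q\ge\eps$. All the terms added in \eqref{eq:gq} are nonnegative. First move within the face $y=0$, where $g_0\ge1-\ell^s$, to the point with $u=-\pi\ell/2$ and $x_i=q_i$ for $i\ge3$. Next raise $y$ to $q_2$. Here $g_0\ge\ell^s\ge\eps$. Then raise $u$ to $\ell$. On this segment $g_0=-\ell^s\sin(u/\ell)$, so $|g_0|\le\lambda|u|$, and the following cases cover it.
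\begin{itemize}
\item If $-\pi\ell/2\le u\le-2v$, then $g_0\ge\frac2\pi\lambda|u|\ge\eps$.
\item If $|u|\le2v$, then $g_q\ge-2\eps+3\eps=\eps$.
\item If $a\le u\le2a$ for some $a$ in the sum, then $g_q\ge-2\lambda a+3\lambda a\ge\eps$.
\end{itemize}
Finally raise $y$ to $1$, keeping $u=\ell$. Here $g_q\ge-3\ell^s+4\ell^s\ge\eps$.

\emph{(iii) The opening is hidden.} The sum and the last term of \eqref{eq:gq} vanish unless $0<u<\pi\ell$ and $y\ge0.3$, and there $g_0<0$. Hence, on $\{g_0\ge0\}$, we have $|g_q-g_0|\le3\eps$, and $g_q=g_0$ outside
\[
U_q=\{x:|u|\le4v,\ |x_i-q_i|\le2r\text{ for }i\ge2\}.
\]
Let $U'_q=\{x:|u|\le6v,\ |x_i-q_i|\le4r\text{ for }i\ge2\}$. These boxes lie in $\M$. They are disjoint, because $12v<4\pi\ell$ and $8r<10r$. For $x\in U_q$, we have $g_0\le5\lambda v=5\eps$ on $\ball(x,r)$, and $\ball(x,2r)\subseteq U_q'$.

\emph{The regret.} Write $\PR_0$ and $\PR_q$ for the laws under $g_0$ and $g_q$. For a positive integer $n$ chosen below, let $\tau$ be the period of the $n$-th pull in $\M$, or $T$ if there is none. Let $F=\{g_0(X_t)\ge0\text{ for all }t\le\tau\}$. On $F$, either $n$ pulls lie in $\M$, or all $T$ pulls have $y\le0.8$. By (ii), the regret under $g_q$ is thus at least $\PR_q(F)\min\{n,\Delta T\}$. It remains to find $n\ge c\eps^{-2-\kappa}$ and $q$ with $\PR_q(F)\ge1/4$.

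Suppose that $\delta\le\eps^{2+\kappa}$. Take $n=\lfloor Jr/(6h\eps^2)\rfloor$, which is large enough by \eqref{eq:J}. With $\PR_0$-probability at least $1/2$, all pulls are safe and the event of Proposition~\ref{prop:escalation} holds. In that case, each $U_q$ visited by period $\tau$ accounts for at least $r/(3h\eps^2)$ pulls in $U_q'$ before $\tau$. At most $n$ pulls lie in $\M$ by then, so at most $J/2$ of the sets $U_q$ are visited. Averaging over $q$, there is a $q$ for which the event
\[
F_q=F\cap\{X_t\notin U_q\text{ for all }t\le\tau\}
\]
has $\PR_0(F_q)\ge1/4$. By (iii), on $F_q$ the functions $g_0$ and $g_q$ agree at every arm pulled up to the stopping time $\tau$. Hence $\PR_q(F)\ge\PR_q(F_q)=\PR_0(F_q)\ge1/4$.

Suppose instead that $d\ge4$ and $\delta\le1/2$. Now $r=h$, so $n=\lfloor\sigma^2J/(36\eps^2)\rfloor$ is large enough by \eqref{eq:J}. Let $\tau'$ be the minimum of $\tau$ and the first period with $g_0(X_t)<0$. Consider the history up to the choice of $X_{\tau'}$, without the observations of that period. It determines $F$. Let $N_q$ be the number of pulls in $U_q$ before $\tau'$. By (iii) and the chain rule, the Kullback--Leibler divergence between the laws of this history under $\PR_0$ and $\PR_q$ is at most $9\eps^2\E_0[N_q]/(2\sigma^2)$. Since $\sum_qN_q\le n$, it is at most $1/8$ for some $q$. Pinsker's inequality gives $\PR_q(F)\ge\PR_0(F)-1/4\ge1/4$.
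\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Scarlett, Bogunovic and Cevher \cite[Theorem~2]{scarlett2017} prove the following. For fixed $B,\sigma$, Gaussian noise and large $T$, every policy has expected regret at least $cT^{(\nu+d)/(2\nu+d)}$ on some $f$ in the Mat\'ern ball of radius $B$ on $[0,1]^d$. Taking $g=1$ on $\X$ gives the first term of the theorem.

For the second term, let $\eps'=\max\{\eps,T^{-1/(2+\kappa)}\}$. Then $(\eps')^{-2-\kappa}=\min\{T,\eps^{-2-\kappa}\}$ and $1/T\le(\eps')^{2+\kappa}$. If $\eps'$ exceeds the small constant in Lemma~\ref{lem:instance}, this term is bounded, and the first term absorbs it. Otherwise apply the lemma with $\eps'$ and $\Delta=1$. Its instance has $f_\eps^*=f^*_{\eps'}=\max_\X f$, and regret at least $c\min\{T,\eps^{-2-\kappa}\}$. The larger of the two lower bounds is at least half of their sum.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
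Let $\eps=T^{-1/(3+\kappa)}$. The regret of Algorithm~\ref{alg:main} against $f_0^*$ exceeds its regret against $f^*_\eps$ by at most $\Lambda\eps T$. We have $\eps T=\eps^{-2-\kappa}=T^{(2+\kappa)/(3+\kappa)}$. This exponent exceeds $(\nu+d)/(2\nu+d)$, because $2+\kappa>1+d/\nu$. Theorem~\ref{thm:upper} now gives the upper bound.

For the lower bound, apply Lemma~\ref{lem:instance} with this $\eps$ and $\Delta=\eps$, noting that $1/T\le\eps^{2+\kappa}$. Its instance has $f_0^*-f^*_{\eps'}=0$ for $\eps'\le\eps$. For $\eps'>\eps$, it has $f_0^*-f^*_{\eps'}\le f_0^*-f(x_0)=\eps<\eps'$. It therefore belongs to the class, and its regret is at least $cT^{(2+\kappa)/(3+\kappa)}$.
\end{proof}

\end{document}
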